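\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\tA}{\widetilde{\mathbf A}}\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\E}{\mathbb E}\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

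\begin{document}
\begin{frontmatter}

\title{The Attainable Accuracy of Linear Regression with Gaussian Model Uncertainty, and the Failure of Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear regression with an $M\times N$ Gaussian random measurement matrix is usually solved by the maximum likelihood estimator (MLE), which can be computed by convex optimization, and is assessed against the Cram\'er--Rao bound (CRB). This work shows that both choices fail when $N$ is large, and finds their replacements. A closed-form bound, larger than the CRB, is proved to be the exact asymptotic limit of accuracy. An estimator with the cost of least squares (LS) attains this limit, and its mean squared error matrix is smaller than that of LS for every signal. In contrast, for every mean matrix of rank $R$, the worst-case mean squared error of the MLE in one direction exceeds that of LS by a factor of order at least $R^2/M$ when this ratio is large. The worst-case ratio of the total errors is found with its exact leading constant. Finally, for Gaussian signals, randomness in the matrix always increases the minimum mean squared error when $M\le(2/3-o(1))N^2$, and it can decrease it when $M\ge(3+o(1))N^2$.
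\end{abstract}

\end{frontmatter}

\section{Introduction}

The least squares (LS) estimator treats the measurement matrix of a linear model as exact, although it is often estimated or quantized. One remedy regards the true matrix as an unknown constant, which leads to total least squares \cite{TLS}. Another guards against the worst matrix in a given set \cite{robust}. A third, the random variable (RV) model, regards the matrix as Gaussian with known mean and variance \cite{WEB,WEY}. The noise level then depends on the norm of the unknown vector, so that the residual carries information which LS discards.

Work on the RV model has concentrated on extracting this information by maximum likelihood. A line search was given in \cite{WEB}, and an expectation maximization algorithm and the Cram\'er--Rao bound (CRB) in \cite{WEY}. Non-Gaussian matrices were treated approximately in \cite{CB}. Guo, Zhu, Jiang and Qu \cite{GZJQ} reduced the maximum likelihood estimator (MLE) to a convex problem for a mean matrix of any shape and rank. Their simulations show the MLE improving on LS and approaching the CRB, and they argue that randomness can help in underdetermined systems. The theoretical support for the MLE and the CRB, however, is the classical limit in which the number of measurements $M$ grows while the number of unknowns $N$ stays fixed.

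Related questions have a long history in statistics. Efficient estimators for a variance that depends on the mean are known in fixed dimension \cite{GH,JF}. Shrinkage improves on LS when the signal-to-noise ratio is bounded \cite{Theobald,KM}, but these results do not address efficiency. It is also known that many parameters can bias an MLE \cite{NS}, that $N^2/M\to0$ is a natural condition for likelihood asymptotics \cite{Portnoy}, and that quadratic noise terms inflate variances in regression with many instruments \cite{Bekker}.

In this work, the accuracy attainable in the RV model is determined without keeping $N$ fixed. A lower bound that replaces the CRB is derived (Theorem \ref{th:bound}). A closed-form estimator is shown to attain it asymptotically while beating LS in every direction, for every signal and at finite sample size (Theorem \ref{th:est}). No estimator, biased or not, does better in the local minimax sense (Theorem \ref{th:lam}). The worst-case loss of the MLE relative to LS is then found for every mean matrix (Theorem \ref{th:ml}); in particular, the MLE can be inconsistent where LS is consistent. Finally, it is shown that order $N^2$ measurements are needed, and suffice, for randomness to be able to help with a Gaussian signal (Theorem \ref{th:mmse}).

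\section{Problem Formulation}

The model of \cite{WEB,WEY,GZJQ} is
\begin{equation}
\by=(\bH+\mathbf E)\bx+\boldsymbol\epsilon ,
\end{equation}
where $\bH\in\mathbb R^{M\times N}$ is known and nonzero. The entries of $\mathbf E$ and $\boldsymbol\epsilon$ are independent zero-mean Gaussians with known variances $\sigma_e^2>0$ and $\sigma_\epsilon^2>0$. Thus
\begin{equation}
\by\sim\mathcal N(\bH\bx,s^2\bI_M),\qquad s^2=\sigma_\epsilon^2+\sigma_e^2\|\bx\|^2 .
\end{equation}
The LS estimator is $\widehat\bx_{\rm LS}=\bH^\dagger\by$. The MLE $\widehat\bx_{\rm ML}$ is any global minimizer of
\begin{equation}\label{nll}
\frac{\|\by-\bH\bx\|^2}{\sigma_\epsilon^2+\sigma_e^2\|\bx\|^2}+M\log\left(\sigma_\epsilon^2+\sigma_e^2\|\bx\|^2\right).
\end{equation}

Let $\bH=\mathbf U\diag(h_i)\bV\T$ be the economy singular value decomposition (SVD), with rank $R$ and $0<h_1\le\dots\le h_R$. Define
\begin{gather*}
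\bz=\mathbf U\T\by,\qquad \bmu=\mathbf U\T\bH\bx,\qquad S=\|\by\|^2-\|\bz\|^2,\qquad n=M-R,\\
a_i=\sigma_e^2/h_i^2,\qquad a=a_1,\qquad \bA=\diag(a_i),\qquad \bb=\bA\bmu .
\end{gather*}
Then $\bz\sim\mathcal N(\bmu,s^2\bI_R)$ and $S\sim s^2\chi^2_n$ are independent. The LS estimate of $\bmu$ is $\bz$, with covariance $s^2\bI$. Since $\bV\T\bx=\diag(h_i)^{-1}\bmu$, matrix inequalities for the error in $\bmu$ transfer to the error in $\bV\T\bx$.

If $R=N$, then $s^2=\sigma_\epsilon^2+\bmu\T\bA\bmu$, and the Fisher information for $\bmu$ is $\bI/s^2+2M\bb\bb\T/s^4$. With the notation
\begin{equation}
\bB(L)=s^2\left(\bI-\frac{\bb\bb\T}{\|\bb\|^2+s^2L}\right),
\end{equation}
the CRB of \cite{WEY} is $\bB(1/(2M))$. It promises a gain over LS in the direction $\bnu=\bb/\|\bb\|$.

Dividing $\by$, $\bx$ and $\sigma_\epsilon$ by a common constant leaves $\bA$ unchanged, so a proof may assume $s=1$ at the point under study. For a random variable, $\|\cdot\|_{L^k}$ denotes the $k$th-moment norm, and $t_+=\max(t,0)$.

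\section{A Sharp Bound and an Estimator That Attains It}

\subsection{Case $R=N$}

Suppose $n\ge1$ and put $T=S/n$. The relation between mean and variance is captured by the statistic
\begin{equation}
F=\tfrac12\left[\sigma_\epsilon^2+\bz\T\bA\bz-(1+\tr\bA)T\right].
\end{equation}
Writing $\bz=\bmu+s\bxi$, one has
\[
F=s\,\bb\T\bxi+\tfrac12s^2(\bxi\T\bA\bxi-\tr\bA)-\tfrac12(1+\tr\bA)(T-s^2).
\]
Hence, for every $\bx$,
\begin{equation}\label{Fmom}
\E F=0,\qquad {\rm Cov}(\bz,F)=s^2\bb,\qquad {\rm Var}\,F=s^2\left(\|\bb\|^2+s^2\Lambda\right),
\end{equation}
where
\begin{equation}\label{Lam}
\Lambda=\frac{(1+\tr\bA)^2}{2(M-N)}+\frac{\tr\bA^2}{2}.
\end{equation}
We show that $\Lambda$ must replace $1/(2M)$ in the CRB.

A sequence of problems is called \emph{regular} if $n\to\infty$ and $a^2/\Lambda\to0$. Since $\Lambda\ge1/(2M)$, the second condition holds whenever $h_1^2/(\sigma_e^2\sqrt M)\to\infty$. The ratio $N/M$ need not tend to zero.

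For the orthogonal projector $\bP$ onto a subspace of $\mathbb R^N$ of codimension $j\in\{1,2\}$, define $\tA=\bP\bA\bP$ and
\begin{equation}\label{tL}
\theta=\frac{1+\tr\tA}{n+j},\qquad
2\tL=(n+j)\theta^2+\tr\tA^2=\theta+\theta\tr\tA+\tr\tA^2 .
\end{equation}
Eigenvalue interlacing gives $0\le\tr\bA^k-\tr\tA^k\le2a^k$ for $k=1,2$. Consequently $\tL/\Lambda\to1$ along every regular sequence, uniformly in $\bP$.

\subsubsection{The lower bound}

The following result evaluates a second-order bound of Bhattacharyya's type \cite{Bhat}.

\begin{theorem}\label{th:bound}
Let $\bx\ne\mathbf0$, and define $\tL$ by $\bP=\bI-\bnu\bnu\T$. At $\bx$, the covariance of every unbiased estimator of $\bmu$ is at least $\bB(\tL)$, and that of some unbiased estimator equals $\bB(\Lambda)$.
\end{theorem}

\begin{proof}
For the second claim, use $\bz-\mathbf cF$, where the constant $\mathbf c$ is the value of $\bb/(\|\bb\|^2+s^2\Lambda)$ at $\bx$, and apply (\ref{Fmom}).

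For the first claim take $s=1$. Complete $\mathbf U$ to an orthogonal matrix, let $\bxi\in\mathbb R^M$ be the noise in this basis, and pad vectors and matrices with zeros as needed. The score for $\bmu$ is $\bxi_{1:N}+\bb(\|\bxi\|^2-M)$. If $\bw\perp\bb$, the variance at $\bmu+t\bw$ is $1+t^2\bw\T\bA\bw$. The second derivative of the likelihood ratio at $t=0$ is therefore
\[
(\bw\T\bxi)^2-\|\bw\|^2+\bw\T\bA\bw\,(\|\bxi\|^2-M).
\]
The likelihood ratio is smooth in $L^2$ near $\bmu$. So an unbiased estimator $\widehat\bmu$ of finite covariance has cross-covariance $\bI$ with the score, and it is uncorrelated with these second derivatives. By linearity it is uncorrelated with $\bxi\T(\bW+\tr(\bW\bA)\bI_M)\bxi$ for every symmetric $\bW=\bP\bW\bP$.

Choose $\bW=-(\tA+\theta\bP)/(2\tL)$. By (\ref{tL}), $1+\tr(\bW\bA)=\theta/(2\tL)$, and
\[
\bQ:=\bI_M+\bW+\tr(\bW\bA)\bI_M=\frac{\theta(\bI_M-\bP)-\tA}{2\tL},\qquad 2\tr\bQ^2=\frac1{\tL}.
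\]
The vector $\bxi_{1:N}+\bb(\bxi\T\bQ\bxi-\tr\bQ)$ has cross-covariance $\bI$ with $\widehat\bmu$, and its covariance is $\bI+\bb\bb\T/\tL$. The Cauchy--Schwarz inequality gives ${\rm Cov}\,\widehat\bmu\succeq(\bI+\bb\bb\T/\tL)^{-1}=\bB(\tL)$.
\end{proof}

\subsubsection{The estimator}

The unbiased estimator above is tuned to one point. To obtain a single estimator for all points, we estimate $\mathbf c$ from the data and add a small shrinkage that pays for the resulting error. For a constant $C_0$ and $0<\eta\le1/2$, let
\begin{subequations}\label{est}
\begin{align}
\Lambda_\eta&=\Lambda+C_0a^2/\eta^4, & D&=\left(\|\bA\bz\|^2-T\tr\bA^2\right)_++T\Lambda_\eta,\\
\gamma&=F/D+\eta\sqrt{T/D}, & \widehat\bmu&=\bz-\gamma\bA\bz .
\end{align}
\end{subequations}
In the original coordinates, $\widehat\bx=\widehat\bx_{\rm LS}-\gamma\sigma_e^2(\bH\T\bH)^{-1}\widehat\bx_{\rm LS}$.

\begin{theorem}\label{th:est}
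There is an absolute constant $C_0$ such that, whenever $n\ge C_0/\eta^2$, the estimator (\ref{est}) satisfies
\begin{equation}\label{dom}
\E(\widehat\bmu-\bmu)(\widehat\bmu-\bmu)\T\prec(1-\eta)\bB(\Lambda_\eta)+\eta s^2\bI\preceq s^2\bI
\end{equation}
for every $\bx\in\mathbb R^N$.
\end{theorem}

\begin{proof}
Take $s=1$ and $C_0\ge20$. Below, $C$ and $C'$ denote absolute constants that do not depend on $C_0$. We use the fact that a polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_{L^8}\le C\|Y\|_{L^2}$ \cite[Theorem 5.10]{Janson}. Put
\[
D_0=\|\bb\|^2+\Lambda_\eta,\quad u=\frac F{\sqrt{D_0}},\quad w=\frac{D_0}D,\quad
\delta=\frac a{\sqrt{D_0}}+\frac1{\sqrt n}\le\frac{2\eta}{\sqrt{C_0}} .
\]
By (\ref{Fmom}), $\E u=0$ and $\E u^2\le1$.

\emph{Step 1: $w$ is close to one.} The polynomial $\|\bA\bz\|^2-T\tr\bA^2$ has mean $\|\bb\|^2$. As $\tr\bA^2\le2\Lambda$, its variance satisfies
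\[
4\|\bA\bb\|^2+2\tr\bA^4+2(\tr\bA^2)^2/n\le4a^2D_0+8D_0^2/n .
\]
The positive part is 1-Lipschitz, so $\|D/D_0-1\|_{L^8}\le C\delta$.

Next, $\|\bA\bz\|^2\le2D$ and $a^2\le\Lambda_\eta\le D/T$. Also $\|\bb\|\le\|\bA\bz\|+a|g|$, where $g=\bnu\T\bA\bxi/a$ is Gaussian with variance at most one ($g=0$ if $\bb=\mathbf0$). Therefore
\[
w\le4+(1+2g^2)/T .
\]
Since $g$ and $T$ are independent and $n\ge20$, it follows that $\|w\|_{L^8}\le C$. From $w-1=w(1-D/D_0)$ we get $\|w-1\|_{L^4}\le C\delta$. Thus $G=\sqrt{D_0}\,\gamma=uw+\eta\sqrt{Tw}$ satisfies $\|G\|_{L^4}\le C$ and $\|G-u-\eta\|_{L^2}\le C\delta$. In particular,
\begin{equation}\label{Gmom}
\E G\ge\eta-C\delta,\qquad \E[G^2-2w]\le-1+\eta^2+C\delta .
\end{equation}

\emph{Step 2: the error in a fixed direction.} Fix $\bv\ne\mathbf0$ and put
\[
\alpha=\bv\T\bA\bv,\qquad\beta=\bv\T\bb,\qquad p=\bv\T\bA\bz,\qquad\omega=\sqrt{a\alpha}\ge\|\bA\bv\| .
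\]
Let $\partial$ denote differentiation in $\bz$ along $\bv$. Then $\partial F=p$, $\partial p=\alpha$, and $|\partial D|\le2\omega\sqrt{2D}$ almost everywhere. Hence $D_0\,\partial\gamma=wp+\rho$, where
\[
|\rho|\le C\omega\left(|u|w^{3/2}+\sqrt T\,w\right),\qquad\|\rho\|_{L^2}\le C\omega .
\]
Let $\Delta=\E[\bv\T(\widehat\bmu-\bmu)]^2-\|\bv\|^2$. Given $T$, the function $\gamma p$ is locally Lipschitz, and it and its gradient grow polynomially. Gaussian integration by parts, as in \cite{Stein}, gives $\E[(\bv\T\bxi)\gamma p]=\E\,\partial(\gamma p)$, and so
\[
D_0\Delta=-2\alpha\sqrt{D_0}\,\E G+\E[(G^2-2w)p^2]-2\E[p\rho].
\]
Since $\|p-\beta\|_{L^4}\le C\omega$, H\"older's inequality and (\ref{Gmom}) yield
\[
D_0\Delta\le-2\alpha\sqrt{D_0}(\eta-C\delta)-\beta^2(1-\eta^2-C\delta)+C\omega(|\beta|+\omega).
\]
The last term is at most $\eta\beta^2/4+C'a\alpha/\eta$, and $a/\eta\le\eta\sqrt{D_0/C_0}$. Choose $C_0$ so large that $C\delta\le\eta/4$ and $C'/\sqrt{C_0}\le1/2$. Using $\eta^2\le\eta/2$, we obtain
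\[
\Delta\le-(1-\eta)\beta^2/D_0-\eta\alpha/\sqrt{D_0}.
\]
Since $\alpha>0$, this proves (\ref{dom}).
\end{proof}

From now on we use the choice
\begin{equation}\label{eta}
\eta=\max\left\{(C_0/n)^{1/2},\ (a^2/\Lambda)^{1/5}\right\},
\end{equation}
which does not involve $\bx$. Then $\Lambda_\eta\le(1+C_0\eta)\Lambda$. If $\eta\le1/2$, (\ref{dom}) gives
\begin{equation}\label{attain}
\E(\widehat\bmu-\bmu)(\widehat\bmu-\bmu)\T\preceq\bB(\Lambda)+(1+C_0)\eta s^2\bI\qquad\text{for all }\bx .
\end{equation}
Along a regular sequence $\eta\to0$, so the bound is attained uniformly in $\bx$.

\subsubsection{Optimality among all estimators}

The estimator (\ref{est}) is biased, so Theorem \ref{th:bound} does not by itself show that it is optimal. The matrix $\bB(\Lambda)$ differs from the CRB only along $\bnu$. The next result shows that this difference binds all estimators.

\begin{theorem}\label{th:lam}
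Consider a regular sequence with $M/n^2\to0$, and points $\bx$ with $\|\bb\|^2/(s^2\Lambda)\to\kappa\in(0,\infty)$. With $s$ and $\bnu$ evaluated at $\bx$, let
\[
\mathcal R_K=\inf_{\widehat\bmu}\ \sup_{\sigma_e^2\|\bx'-\bx\|^2\le Ks^2\sqrt\Lambda}\ s^{-2}\,\E_{\bx'}[\bnu\T(\widehat\bmu-\bmu')]^2,
\]
where the infimum is over all estimators. Then $\liminf\mathcal R_K$ and $\limsup\mathcal R_K$ both tend to
\[
1/(1+\kappa)=\lim s^{-2}\bnu\T\bB(\Lambda)\bnu
\]
as $K\to\infty$. The estimator (\ref{est}) attains this value.
\end{theorem}

\begin{proof}
Take $s=1$. Since $\|\bb\|^2\le a\bmu\T\bA\bmu\le a$, we have $\Lambda=O(a)=o(\sqrt\Lambda)$, so $\Lambda\to0$. On the stated ball, $s'\to1$ and $\|\bb'-\bb\|^2\le aK\sqrt\Lambda=o(\Lambda)$. The upper bound now follows from (\ref{attain}).

For the lower bound we use random signs, as in nonparametric testing \cite{IS}, with amplitudes that offset a change in the norm of $\bx$. Let $\bP$ project onto $\{\bnu,\bA\bnu\}^\perp$, and let $(\tilde a_i,\be_i)$ be orthonormal eigenpairs of $\tA$ on that subspace. Fix $L>0$. For $|t|\le L$ and independent uniform signs $\varepsilon_i$, put
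\begin{gather*}
q(t)=2\|\bb\|t+t^2\bnu\T\bA\bnu,\qquad p_i(t)=\frac{(q(L)-q(t))(\tilde a_i+\theta)}{2\tL},\\
\bmu'=\bmu+t\bnu+\sum_i\varepsilon_i\sqrt{p_i(t)}\,\be_i .
\end{gather*}
As $a=o(\|\bb\|)$, we have $\dot q=2\|\bb\|(1+o(1))$ uniformly in $t$, so eventually $p_i\ge0$. By (\ref{tL}),
\[
\sigma_e^2\|\bx'-\bx\|^2=t^2\bnu\T\bA\bnu+\sum_i\tilde a_ip_i\le L^2a+4L\|\bb\| .
\]
Thus $\bx'$ eventually lies in the ball with $K=5L\sqrt\kappa$. The noise variance at $\bx'$ is $v(t)=1+q(t)+\sum_i\tilde a_ip_i(t)$, which does not depend on the signs. Again by (\ref{tL}),
\begin{equation}\label{dots}
\dot v=\dot q\,\theta/(2\tL),\qquad \dot p_i+\dot v=-\dot q\,\tilde a_i/(2\tL).
\end{equation}

Subtract $\bH\bx$ from $\by$ and use an orthonormal basis containing $\mathbf U\bnu$ and the $\mathbf U\be_i$. Given $t$, the coordinates are independent. One is $\mathcal N(t,v)$, and $n+j-1$ are $\mathcal N(0,v)$. The others have densities
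\[
(2\pi v)^{-1/2}e^{-(y^2+p_i)/(2v)}\cosh(\sqrt{p_i}\,y/v).
\]
Since $|\tanh u|\le|u|$, $|\tanh u-u|\le|u|^3$ and $v\to1$, the $t$-score of this density is
\[
(\dot p_i+\dot v)\frac{y^2-v}{2v^2}+O\left(p_i(|\dot p_i|+|\dot v|)(1+y^4)\right).
\]
Each of $p_i$, $|\dot p_i|$ and $|\dot v|$ is $O((\tilde a_i+\theta)/\tL^{1/2})$, which is uniformly $o(1)$ because $\theta^2\le2\tL/n$. The squared $L^2$ norms of the remainders sum to
\[
O\Big(\sum_i(\tilde a_i+\theta)^4/\tL^2\Big)=O\left(a^2/\tL+M/n^2\right)=o(1).
\]
By (\ref{dots}), the Fisher information for $t$ is therefore, uniformly in $t$,
\[
J(t)=1+\frac{\dot q^2}{8\tL^2}\left((n+j)\theta^2+\tr\tA^2\right)+o(1)=1+\kappa+o(1).
\]
The van Trees inequality \cite{GL}, with prior density $L^{-1}\cos^2(\pi t/(2L))$, states that every estimator of $t$ has Bayes risk at least $(\sup_tJ(t)+\pi^2/L^2)^{-1}$. Since $\bnu\T\bmu'=\bnu\T\bmu+t$, letting $L\to\infty$ completes the proof.
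\end{proof}

\subsection{Case $R\le N-1$}

Here $(\bmu,s^2)$ ranges over the set $s^2\ge\sigma_\epsilon^2+\bmu\T\bA\bmu$, which has nonempty interior. The statistic $(\bz,S)$ is then complete and sufficient, so no unbiased estimator of $\bmu$ improves on LS.

A small ridge term does improve on it, by the argument of \cite{Theobald}. For any rank, $\bb\bb\T\preceq(\bmu\T\bA\bmu)\bA\preceq s^2\bA$. Hence the mean squared error (MSE) matrix of $(\bI+\bA)^{-1}\bz$ is
\[
(\bI+\bA)^{-1}(s^2\bI+\bb\bb\T)(\bI+\bA)^{-1}\preceq s^2(\bI+\bA)^{-1}\prec s^2\bI .
\]

Algorithm \ref{alg} combines the two cases. For every $\bH$ and $\bx$, it has a smaller MSE than LS in every direction of the row space of $\bH$. After the SVD, it needs $\mathcal O(MN)$ operations and no iteration.

\begin{algorithm}[h]
\caption{Corrected LS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bH$, $\by$, $\sigma_e^2$, $\sigma_\epsilon^2$
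\STATE Compute the economy SVD of $\bH$, and then $\bz$, $S$ and $\bA$.
\IF{$R=N<M$ and (\ref{eta}) gives $\eta\le1/2$}
\STATE Compute $\widehat\bmu$ by (\ref{est}).
\ELSE
\STATE $\widehat\bmu=(\bI+\bA)^{-1}\bz$
\ENDIF
\STATE \textbf{return} $\widehat\bx=\bV\diag(h_i)^{-1}\widehat\bmu$
\end{algorithmic}
\end{algorithm}

\section{The Risk of the MLE and the Effect of Randomness}

\subsection{Comparison of the MLE with LS}

In this subsection $\bH$ has any shape and rank. Errors are measured on its row space, and
\[
\varrho(\bH)=\sup_{\sigma_e>0,\ \bx}\frac{\E\|\bV\T(\widehat\bx_{\rm ML}-\bx)\|^2}{\E\|\bV\T(\widehat\bx_{\rm LS}-\bx)\|^2}.
\]
Let $r=\tr\bA/a=\sum_ih_1^2/h_i^2\in[1,R]$, and define
\[
\psi(\chi)=\max_{0\le t\le1}(1-t)(Mt^2-\chi),\qquad\Psi=\psi(M-R).
\]
At $\chi=M-R$, the substitution $1-t=uR/M$ turns the maximand into $(R^2/M)\,u(1-2u+u^2R/M)$. The function of $u$ here is at least $1/8$ at $u=1/4$, at most $u(1-u)^2$ for $u\le1$, and nonpositive for $1\le u\le M/R$. Hence
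\begin{equation}
\frac{R^2}{8M}\le\Psi\le\frac{4R^2}{27M}.
\end{equation}
For $0\le\chi<M$, the maximizer $t\in[2/3,1)$ solves $\chi=M(3t^2-2t)$, and
\begin{equation}\label{psi}
\psi=2Mt(1-t)^2,\qquad\psi'=-(1-t).
\end{equation}
For $\chi\ge M$, $\psi=0$. So $\sqrt\psi$ is Lipschitz with constant $\sqrt{3/(16M)}$.

\begin{theorem}\label{th:ml}
For every $\bH\ne\mathbf0$ and $\sigma_\epsilon>0$,
\begin{equation}\label{ratio}
\sqrt{\Psi/r}-1\le\sqrt{\varrho(\bH)}\le\sqrt{\Psi/r}+7 .
\end{equation}
Moreover, let $\bv_1$ be the first column of $\bV$. There are $\sigma_e$ and a multiple $\bx$ of $\bv_1$ for which the root MSE of $\bv_1\T\widehat\bx_{\rm ML}$ is at least $\sqrt\Psi-1$ times that of $\bv_1\T\widehat\bx_{\rm LS}$.
\end{theorem}

\begin{proof}
Replace $(\bH,\bx)$ by $(\bH/\sigma_e,\sigma_e\bx)$, so that $\sigma_e=1$ and $\bA$ is unchanged. Put
\[
\hat s^2=\sigma_\epsilon^2+\|\widehat\bx_{\rm ML}\|^2,\qquad\lambda=M-\|\by-\bH\widehat\bx_{\rm ML}\|^2/\hat s^2 .
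\]
Stationarity of (\ref{nll}) gives $(\bH\T\bH+\lambda\bI)\widehat\bx_{\rm ML}=\bH\T\by$, as in \cite{WEB,GZJQ}. Almost surely no entry of $\bz$ is zero, so $\widehat\bx_{\rm ML}\ne\mathbf0$. A global minimizer of a quadratic on a sphere has a positive semidefinite Lagrangian Hessian \cite{MS}. Thus $\bH\T\bH+\lambda\bI\succeq\mathbf0$, and $1+\lambda a_i>0$ for all $i$.

Write $\bw=\bV\T\bx$ and $\bp=\bV\T\widehat\bx_{\rm LS}=\bw+\be$, where $\be\sim\mathcal N(\mathbf0,s^2\bA)$. Let $\bp_\ell=(\bI+\ell\bA)^{-1}\bp$. Then $\bV\T\widehat\bx_{\rm ML}=\bp_\lambda$ and
\begin{equation}\label{kkt}
(M-\lambda)\hat s^2=S+\lambda^2\bp_\lambda\T\bA\bp_\lambda .
\end{equation}
If $\lambda\ne0$, then $\hat s^2=\sigma_\epsilon^2+\|\bp_\lambda\|^2$. If $\lambda<0$, then $R=N$.

\emph{Lower bound.} We may assume $\Psi>1$. Let $t$ be the maximizer defining $\Psi$, and choose the original $\sigma_e$ so that
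\begin{equation}\label{bada}
a=(1-t)^2/\Psi=1/(2Mt).
\end{equation}
Then $\sqrt a<1/3$. Let $\bx$ tend to infinity along $\bv_1$. After a change of units, this means $w_1=1$ and $s\to1$.

By (\ref{kkt}) and $\lambda\le M$, we have $S\ge\sum_i(M-\lambda-\lambda^2a_i)p_{\lambda,i}^2$. The first coefficient is the smallest, and $S\ge0$. So, with $X=p_{\lambda,1}$,
\[
S\ge(M-\lambda-\lambda^2a)X^2=MX^2-p_1(p_1-X)/a .
\]
Let $d^2=\E(X-1)^2$. Taking expectations with $p_1=1+e_1$ and using the Cauchy--Schwarz inequality gives
\[
M(1-d)^2\le(n+1)s^2+d/a+sd/\sqrt a .
\]
If $d\ge1-t$, then $d/\sqrt a\ge\sqrt\Psi$. Otherwise $d<1/3$ and $M(1-d)^2-n\ge Mt^2-n=\sqrt{\Psi/a}$, whence
\[
d/\sqrt a\ge\sqrt\Psi-\sqrt a-d-o(1)\ge\sqrt\Psi-2/3-o(1).
\]
LS has root MSE $s\sqrt a$ along $\bv_1$ and $s\sqrt{ar}$ in total. Both lower bounds follow.

\emph{Upper bound.} The norm $\|\bp_\ell\|$ decreases in $\ell$. Choose $\ell$ between $0$ and $\lambda$ so that $\|\bp_\ell\|$ is as close as possible to $\|\bw\|$. We bound $\bp-\bp_\ell$ and $\bg=\bp_\ell-\bp_\lambda$ separately.

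Suppose $\ell\ne0$. Then $\|\bp_\ell\|$ lies between $\|\bp\|$ and $\|\bw\|$. Let $\zeta=\bw\T\be/\|\bA^{1/2}\bw\|$, or $\zeta=0$ if $\bw=\mathbf0$, so that $\E\zeta^2\le s^2$. Then
\begin{equation}\label{Del}
\Delta:=\big|\|\bp\|^2-\|\bp_\ell\|^2\big|\le2|\zeta|\big(\|\bA^{1/2}\bp\|+\sqrt a\|\be\|\big)+\|\be\|^2 .
\end{equation}
Put $k=\min(1,|\ell|a)$. One has
\[
\Delta=\sum_i|\ell|a_i(2+\ell a_i)p_{\ell,i}^2=\sum_i\big|1-(1+\ell a_i)^{-2}\big|\,p_i^2 .
\]
The first form gives $\|\bp-\bp_\ell\|^2\le k\Delta$. Since $|1-(1+u)^{-2}|\ge\frac34\min(1,|u|)$ for $u>-1$, the second gives $\|\bA^{1/2}\bp\|^2\le4a\Delta/(3k)$. Multiplying (\ref{Del}) by $k\le1$ now yields
\[
k\Delta-\|\be\|^2\le2\sqrt{4a/3}\,|\zeta|\big(\sqrt{k\Delta}+\|\be\|\big).
\]
Therefore, for every value of $\ell$,
\begin{equation}\label{seg1}
\|\bp-\bp_\ell\|\le\|\be\|+2.31\sqrt a\,|\zeta| .
\end{equation}

Now suppose $\ell\ne\lambda$, and put $\chi=S/s^2$. Each coordinate of $\bp_\ell$ lies between those of $\bp$ and $\bp_\lambda$, so $g_i=c_i\lambda a_ip_{\lambda,i}$ with $0\le c_i\le1$. Hence
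\begin{equation}\label{Gam}
\|\bg\|^2/a\le\Gamma:=\bg\T\bA^{-1}\bg\le\lambda\bp_\lambda\T\bg\le\lambda^2\bp_\lambda\T\bA\bp_\lambda .
\end{equation}

If $\lambda>0$, then $\|\bp_\lambda\|<\|\bp_\ell\|\le\|\bw\|$, and $\tau=\hat s/s<1$. By the Cauchy--Schwarz inequality, $\bp_\lambda\T\bg=\sigma_\epsilon^2+\bp_\lambda\T\bp_\ell-\hat s^2\le\hat ss-\hat s^2$. With (\ref{kkt}) and (\ref{Gam}), this gives
\[
\Gamma\le\lambda\hat s^2(1/\tau-1)\le(M\hat s^2-S-\Gamma)(1/\tau-1).
\]
Rearranging, $\Gamma\le s^2(1-\tau)(M\tau^2-\chi)\le s^2\psi(\chi)$.

If $\lambda<0$, then $\|\bp_\ell\|\ge\|\bx\|$ and $\bp_\lambda\T\bp_\ell\ge\|\bp_\ell\|^2$. So both $\|\bg\|^2$ and $-\bp_\lambda\T\bg$ are at most $\hat s^2-s^2$. Equation (\ref{kkt}) can be written as
\[
S-M\hat s^2=|\lambda|(\sigma_\epsilon^2+\bp_\lambda\T\bp)\ge|\lambda|(\sigma_\epsilon^2+\|\bp\|^2)\ge|\lambda|(s-\|\be\|)_+^2 .
\]
When $\|\be\|\le s/2$, it follows that
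\[
\Gamma\le4(S-M\hat s^2)(\hat s^2-s^2)/s^2\le s^2(\chi-M)_+^2/M .
\]
When $\|\be\|>s/2$, we use instead $\|\bg\|^2\le S/M-s^2\le4\|\be\|^2(\chi-M)_+/M$. The variable $\chi\sim\chi^2_n$ is independent of $\be$, with $\E(\chi-M)_+^2\le2M$ and $\E(\chi-M)_+\le\sqrt{2n}/2\le M/2$. So the event $\lambda<0$ contributes at most $4s^2\tr\bA$ to $\E\|\bg\|^2$.

The Lipschitz bound gives $\|\sqrt{\psi(\chi)}\|_{L^2}\le\sqrt\Psi+\sqrt{3/8}$. Adding the bounds for $\be$, (\ref{seg1}) and $\bg$, and using $a\le\tr\bA$, we obtain
\[
\left(\E\|\bp_\lambda-\bw\|^2\right)^{1/2}\le s\sqrt{a\Psi}+\big(2+2.31+2+\sqrt{3/8}\big)s\sqrt{\tr\bA}.
\]
The constant is less than $7$, which proves (\ref{ratio}).
\end{proof}

Thus the total error of the MLE stays within a constant factor of that of LS exactly when $R^2=O(Mr)$, and $\varrho(\bH)\sim\Psi/r$ when $R^2/(Mr)\to\infty$. The failure along $\bv_1$ occurs for every $\bH$ with $R^2\gg M$, however well conditioned. For $R=N$ it occurs in the direction $\bnu$, the very direction in which the CRB promises a gain.

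\subsection{When Randomness Is Beneficial}

To ask whether randomness helps, one should compare the best estimator with it against the best estimator without it. Let $\bx\sim\mathcal N(\mathbf0,\bI_N)$ be independent of $\mathbf E$ and $\boldsymbol\epsilon$; other signal powers follow by scaling. Write ${\rm mmse}(\sigma_e)=\E\|\bx-\E[\bx\,|\,\by]\|^2$.

\begin{theorem}\label{th:mmse}
Fix $\sigma_\epsilon>0$.
\begin{enumerate}
\item[(a)] If $N>20$ and $M\le\frac23(N-20)^2$, then ${\rm mmse}(\sigma_e)>{\rm mmse}(0)$ for every $\bH\ne\mathbf0$ and every $\sigma_e>0$. This covers all systems with $M\le N$ and $N\ge27$.
\item[(b)] If $c>3$, $N$ is large enough and $M\ge cN^2$, then ${\rm mmse}(\sigma_e)<{\rm mmse}(0)$ for some $\bH$ and $\sigma_e$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma_\epsilon=1$ and work in the singular bases of $\bH$.

(a) A null-space coordinate has a symmetric posterior, so its error is $1$ for every $\sigma_e$. Let $X$ be a coordinate with singular value $h>0$. At $\sigma_e=0$ its error is $1/(1+h^2)$. We show that for $\sigma_e>0$ the error is larger even if the other coordinates are revealed.

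Let $W\sim\chi^2_{N-1}$ be their squared norm. Subtract their contribution to the mean and divide by $(1+\sigma_e^2W)^{1/2}$. The data become $y_1=\sqrt\beta X+v\xi_1$ and $y_i=v\xi_i$ for $2\le i\le M$, where
\[
\varepsilon=\frac{\sigma_e^2}{1+\sigma_e^2W},\qquad\beta=h^2(1-\varepsilon W),\qquad v^2=1+\varepsilon X^2 .
\]
Let $m$ be the posterior mean of $X$. By integration by parts, $m$ is also the posterior mean of the score
\[
\sqrt\beta\,\xi_1/v+(\varepsilon X/v^2)(\|\bxi\|^2-M).
\]
In the spirit of \cite{WW}, we subtract a term with zero posterior mean. Put $q=\sqrt\beta X/v$, $u=y_1/v=q+\xi_1$ and $\tau=\tanh(qu)$. The posterior odds of $X$ against $-X$ are $e^{2qu}$, so $X(1-\tau)$ has mean zero given the data and $|X|$. Subtracting $(\varepsilon X/v^2)(1-\tau)(\sum_iy_i^2/v^2-M)$ shows that $m$ is the posterior mean of
\[
L=\frac{\sqrt\beta\,\xi_1}v+\frac{\varepsilon X}{v^2}\Big[\rho+\tau\sum_{i\ge2}(\xi_i^2-1)\Big],
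\]
where
\begin{equation}\label{rho}
\rho=\xi_1^2-1-(u^2-1)(1-\tau)=(\xi_1^2-1)\tau-q(\xi_1+u)(1-\tau).
\end{equation}

Condition on $X$ and $W$, and let $\phi$ be the standard normal density. For even $f$, symmetrization gives $\E f(u)=e^{-q^2/2}\int f(y)\phi(y)\cosh(qy)\,dy$ and $\E[f(u)\tau]=\E[f(u)\tau^2]$. It follows that $\E\tau\ge0$ and
\begin{gather*}
1-\E\tau^2=e^{-q^2/2}\int\phi(y)\sech(qy)\,dy\ge e^{-q^2},\\
\E[u^2(1-\tau)^2]=e^{-q^2/2}\int y^2\phi(y)\sech(qy)\,dy\le1,
\end{gather*}
where the first line uses Jensen's inequality. In particular $\E\tau^2\le q^2$.

The first form in (\ref{rho}) gives $\E\rho\le\E(1-\tau)\le1$. For the second form, $\E[(\xi_1^2-1)^2\tau^2]\le\min\{2,q^2(10+2q^2)\}\le12q^2$. Hence $\|\rho\|_{L^2}\le(\sqrt{12}+2+1)|q|\le6.5|q|$. Using $v\ge1$ and averaging over $X$, we get
\[
\E[L^2\,|\,W]\le\beta\left(1+13\varepsilon+6(M+21)\varepsilon^2\right),\qquad\E[XL\,|\,W]\le\varepsilon .
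\]
The posterior mean of $L+h^2X$ is $(1+h^2)m$, and $\varepsilon W(1-\varepsilon W)\le1/4$. Therefore
\begin{equation}\label{m2}
(1+h^2)^2\E m^2\le h^2(1+h^2)+h^2\,\E\Big[-\varepsilon W+15\varepsilon+\frac{3(M+21)\varepsilon}{2W}\Big].
\end{equation}
Apply the identity $\E[Wf(W)]=\E[(N-1)f(W)+2Wf'(W)]$ to $f=\varepsilon$ and $f=\varepsilon/W$. Since $d\varepsilon/dW=-\varepsilon^2$ and $\varepsilon W\le1$, it gives
\[
\E[\varepsilon W]\ge(N-3)\E\varepsilon,\qquad\E\varepsilon\ge(N-5)\E[\varepsilon/W].
\]
The last expectation in (\ref{m2}) is thus negative if $\frac32(M+21)<(N-18)(N-5)$, which follows from the hypothesis. Hence $1-\E m^2>1/(1+h^2)$.

(b) Let $\bH$ have singular values $h,K,\dots,K$, and let $\sigma_e^2=1/(2N)$. Use the estimates $\widehat x_i=z_i/K$ for $i\ge2$, and put
\[
\Omega=1+\sigma_e^2\sum_{i\ge2}\widehat x_i^2,\qquad Y=\frac{S/n-\Omega}{\sigma_e^2},\qquad\widehat x_1=\frac{hz_1(3+Y)}{4\Omega}.
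\]
Let $K\to\infty$. Then ${\rm mmse}(0)\to1-h^2+O(h^4)$, and $\Omega\to1+\sigma_e^2W$ in every $L^k$, in the notation of (a) with $X=x_1$. In this limit, given $\bx$, $Y$ is independent of $z_1$, with mean $X^2$ and variance $2v^4/(n\varepsilon^2)$. The total error of the estimator tends to $1-\Theta h^2+O(h^4)$, where
\[
\Theta=\E\left[\Omega^{-1}\left(\tfrac12X^2(3+Y)-\tfrac1{16}v^2(3+Y)^2\right)\right].
\]
As $N\to\infty$, we have $\Omega\to3/2$, $v\to1$ and $1/(N\varepsilon)\to3$ in every $L^k$. Hence
\[
\liminf\Theta\ge\frac23\Big(3-\frac{18+18/c}{16}\Big)=\frac54-\frac3{4c}>1 .
\]
For large $N$, choosing $h$ small and then $K$ large proves (b).
\end{proof}

\section{Numerical Examples}

The values below are evaluations of the formulas above; no simulation is involved.

\subsection{An Overdetermined System}

Let $M=2N$ and $\bH\T\bH=M\bI$. Then (\ref{psi}) gives $t=(2+\sqrt{10})/6$ and $\Psi\approx0.0335M$. The choice (\ref{bada}) is $\sigma_e^2\approx0.581$, for which $\Lambda=1.75/M$. This sequence is regular. For large $\|\bx\|$, the MSE in the direction of $\bx$, relative to LS, behaves as follows as $M\to\infty$.
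\begin{center}
\begin{tabular}{cccc}
\hline
CRB & Attainable limit and Algorithm \ref{alg} & LS & MLE\\
\hline
$0.46$ & $0.75$ & $1$ & at least $0.033M$\\
\hline
\end{tabular}
\end{center}
Less than half of the gain promised by the CRB is available. At $M=10^4$, the MSE of the MLE in this direction is at least $299$ times that of LS. Its total error remains within a constant factor of that of LS here, because $r=N$.

\subsection{Underdetermined Systems}

Let $R=M<N$. Then $t=2/3$, $\Psi=4M/27$, and (\ref{bada}) gives $a=3/(4M)$. Suppose $r=o(M)$, and let $\bx$ be a large multiple of $\bv_1$. The root MSE of LS, divided by $\|\bx\|$, tends to zero. That of the MLE is at least $1/3-o(1)$.

The underdetermined experiment in \cite{GZJQ} uses $M=95$, $N=100$ and a signal drawn from $\mathcal N(\mathbf0,\bI)$. Theorem \ref{th:mmse}(a) applies to these dimensions. The MLE can outperform unregularized LS there, as reported, but every level of randomness makes the best attainable average error larger.

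\section{Conclusion}

For regression with Gaussian model uncertainty, the attainable accuracy is obtained by replacing $1/(2M)$ in the CRB with the quantity $\Lambda$ in (\ref{Lam}). A closed-form correction of LS reaches this accuracy and never loses to LS. The MLE has neither guarantee when $M\ll N^2$, and in that range randomness cannot improve the estimation of a Gaussian signal.

Three points are left open. The absolute constant $C_0$ has not been evaluated numerically. The exact limit is not determined for sequences that are not regular. The constant in the threshold of Theorem \ref{th:mmse} is located only between $2/3$ and $3$.

\end{document}
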